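\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,tcolorbox}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtcolorbox{graybox}{colframe=gray!80,colback=gray!7,boxrule=0.2pt,arc=2pt}

\newcommand{\bu}{\bm u}
\newcommand{\bv}{\bm v}
\newcommand{\bw}{\bm w}
\newcommand{\ba}{\bm a}
\newcommand{\DE}{\mathrm{DE}}
\newcommand{\FINE}{\mathrm{FINE}}

\title{Reading Alignment Scores from a Spectral Gap\\ under Noisy Supervision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral sample selection detects mislabeled examples by projecting their
representations onto a direction chosen for each class. Zou and Xia recently
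proved that their discriminative eigenvector (DE) separates clean from
mislabeled examples better than the leading eigenvector used by FINE, and
they found the exact separation for both. However, their proof solves two
eigenvector problems in two coordinate systems and then differentiates the
results. We give a shorter proof that computes neither eigenvector.
Specifically, both directions are leading eigenvectors of matrices of the
form $\alpha\bv\bv^\top+\beta\bw\bw^\top$, and one identity gives the
separation in terms of the spectral gap of such a matrix. For DE, the gap is
a fixed multiple of the trace, so all unknown quantities cancel. The full
theorem follows, including its strictness and monotonicity claims. The same
argument also shortens the proof of the companion theorem on comparing
representation spaces.
\end{abstract}

\section{Introduction}

Training labels are often wrong, and the geometry of learned representations
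can reveal which ones. FINE~\cite{kim} scores an example by its squared
projection onto the leading eigenvector of its observed class. The multimodal
method REFINE of Zou and Xia~\cite{zou} uses a \textit{discriminative
eigenvector} (DE) instead, which maximizes the ratio of the mean score in the
target class to the mean score in the background.

The main theoretical result behind REFINE is~\cite[Theorem~2]{zou}. In a
two-class Gaussian model, it gives the exact difference between the mean
scores of clean and mislabeled examples along DE. It also shows that DE
improves on FINE by a margin that grows with the noise. The proof relies on a
separate analysis of FINE~\cite[Theorem~1]{zou}, and each analysis finds its
eigenvector explicitly. Yet the theorem concerns just one number attached to
each vector. This raises a question: \textit{can the two score differences be
found without finding the two directions?} An answer needs \textit{1) a
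family of matrices that covers both methods; 2) a way to read the score
difference from the eigenvalues of these matrices.}

In this work, we use the linear combinations of the projectors onto the two
class means. Evaluating the quadratic form of such a matrix at the two means
and subtracting gives the score difference multiplied by the spectral gap.
Both formulas are special cases of this identity.

\textbf{Contributions.} The paper provides the following.
\begin{itemize}
\item We prove the main theorem of~\cite{zou} in full, together with the
theorem on FINE that it depends on. The proof occupies
Appendices~\ref{app:lemma} and~\ref{app:main}. It uses only the spectral
theorem for symmetric matrices and takes no derivatives.
\item We shorten the proof of the coefficient-ordering
theorem~\cite[Theorem~3]{zou}, with arbitrary dependence between the two
spaces, and treat the case of equal class angles explicitly.
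\end{itemize}

\section{Related Work}

\subsection{Learning with Noisy Labels}
Kim et al.~\cite{kim} introduced FINE and bounded the perturbation of its
eigenvector under label noise. Blanchard et
al.~\cite[Proposition~1]{blanchard} showed that mutual contamination with
total rate below one transforms a likelihood ratio monotonically. This is an
earlier instance of a ratio criterion being insensitive to noise rates.

The closest work is~\cite{zou}, to which both theorems below are due. We know
of no other proofs of them. We retain two ideas from that paper: comparing DE
with FINE through the intermediate value $\sin^2\theta$, and comparing two
spaces through the diagonal of a residual matrix. In contrast to it, we
derive both score differences from one lemma.

\subsection{Discriminative and Contrastive Component Analysis}
The DE criterion comes from discriminative PCA~\cite{chen}, which maximizes a
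ratio of quadratic forms. Contrastive PCA~\cite{abid} maximizes a weighted
difference. Passing from a ratio to a difference at the optimal value is a
classical step in fractional programming~\cite{jagannathan,dinkelbach}, and
Chen et al.~\cite[Section~III]{chen} use it to relate the two methods. We
take the same step. Recovering squared projections from eigenvalues is also
an old idea, surveyed by Denton et al.~\cite{denton}, and our lemma is an
elementary two-dimensional identity of this kind. What we add is the
observation that, in the present model, the optimal ratio cancels before it
has to be computed.

\section{Preliminaries}

\subsection{Problem Formulation}
\label{sec:model}
We work in the model of~\cite{zou}. An example has a true label
$y\in\{\pm1\}$, an observed label $\widetilde y\in\{\pm1\}$, and a
representation in each of several spaces. Until Section~\ref{sec:tss}, we fix
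one space and write $\bm z\in\mathbb R^d$ for the representation in it.

\begin{assumption}
There are unit vectors $\bv,\bw$ such that $\bm z$ has law
$\mathcal N(\bv,\sigma^2\bm I)$ given $y=+1$ and law
$\mathcal N(\bw,\sigma^2\bm I)$ given $y=-1$. All spaces share the same
$\sigma>0$.
\end{assumption}

\begin{assumption}
Given $y$, the observed label is independent of the representations. The
rates $\eta_+=\mathbb P(y=-1\mid\widetilde y=+1)$ and
$\eta_-=\mathbb P(y=+1\mid\widetilde y=-1)$ are both less than $1/2$.
\end{assumption}

Let $\tau=\eta_+/(1-\eta_+)\in[0,1)$ and $\kappa=1+2\sigma^2>1$. The
population second moments of $\bm z$ in the target class $\widetilde y=+1$
and the background class $\widetilde y=-1$ are
\begin{equation}
\begin{aligned}
\bm A&=\sigma^2\bm I+(1-\eta_+)\bv\bv^\top+\eta_+\bw\bw^\top,\\
\bm B&=\sigma^2\bm I+\eta_-\bv\bv^\top+(1-\eta_-)\bw\bw^\top.
\end{aligned}
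\label{eq:AB}
\end{equation}

\subsection{FINE and DE: A Recap}
As in the theorems of~\cite{zou}, we use population moments and set the ridge
parameter $\epsilon$ of DE to zero. The two directions are any maximizers
\begin{equation}
\bu_\FINE\in\operatorname*{arg\,max}_{\|\bu\|_2=1}\bu^\top\bm A\bu,
\qquad
\bu_\DE\in\operatorname*{arg\,max}_{\|\bu\|_2=1}
\frac{\bu^\top\bm A\bu}{\bu^\top\bm B\bu}.
\label{eq:directions}
\end{equation}

\begin{definition}[Class Angle]
Let $\theta=\arccos|\bv^\top\bw|\in[0,\pi/2]$. We abbreviate $c=\cos\theta$
and $s=\sin\theta$.
\end{definition}

\begin{definition}[Alignment-Score Difference]
For a unit vector $\bu$, let
\[
\Delta(\bu)=\mathbb E[(\bu^\top\bm z)^2\mid y=+1]
-\mathbb E[(\bu^\top\bm z)^2\mid y=-1]
=(\bu^\top\bv)^2-(\bu^\top\bw)^2.
\]
We write $\Delta_\FINE=\Delta(\bu_\FINE)$ and $\Delta_\DE=\Delta(\bu_\DE)$.
\end{definition}

\section{Method}
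We first state the identity on which the proof rests. Next, we apply it to
FINE and DE. Finally, we turn to the comparison of two spaces. Complete
proofs are in Appendix~\ref{app:theory}.

\subsection{Spectral-Gap Analysis}

\begin{lemma}[Score Difference from the Spectral Gap]
\label{lem:gap}
Let $\theta>0$ and $\alpha>\beta$. Suppose that the largest eigenvalue $\mu$
of $\bm M=\alpha\bv\bv^\top+\beta\bw\bw^\top$ is positive, and let $\bu$ be a
unit eigenvector for it. Put $T=\alpha+\beta$ and $g=2\mu-T$. Then $g>0$ and
\begin{equation}
\Delta(\bu)=\frac{(\alpha-\beta)s^2}{g},
\qquad
g^2=(\alpha-\beta)^2s^2+T^2c^2.
\label{eq:gap}
\end{equation}
In particular, $\Delta(\bu)=s\sqrt{1-c^2(T/g)^2}$.
\end{lemma}

\begin{graybox}
\begin{remark}
Here $T$ is the trace of $\bm M$, and $g$ is the gap between its two
eigenvalues on the plane of the class means. At a given class angle, the
score difference depends only on $|T|/g$.
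\end{remark}
\end{graybox}

\subsection{Theoretical Analysis of FINE and DE}

\begin{theorem}[DE Improves on FINE; {\cite[Theorems~1 and~2]{zou}}]
\label{thm:main}
In the model of Section~\ref{sec:model},
\begin{equation}
\Delta_\DE=\sin\theta\sqrt{1-\frac{\cos^2\theta}{(1+2\sigma^2)^2}}
\;\geq\;
\frac{(1-\tau)\sin^2\theta}{\sqrt{(1-\tau)^2+4\tau\cos^2\theta}}
=\Delta_\FINE.
\label{eq:main}
\end{equation}
For $0<\theta<\pi/2$, the inequality is strict, $\Delta_\FINE$ is strictly
decreasing in $\tau$, and $\Delta_\DE-\Delta_\FINE$ is strictly increasing in
$\tau$. For fixed $\sigma$ and $\tau$, both score differences are strictly
increasing in $\theta\in[0,\pi/2]$. Hence each ranks the representation
spaces by their class angles.
\end{theorem}

\begin{graybox}
\begin{remark}
For FINE, the matrix $\bm M$ is positive semidefinite, so $|T|/g\geq1$. For
DE, its largest eigenvalue is $-\sigma^2$ times its trace, so
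$|T|/g=1/(1+2\sigma^2)<1$ whatever the noise rates are. These two facts
account for the advantage of DE and for its closed form.
\end{remark}
\end{graybox}

\subsection{Trusted Space Selection}
\label{sec:tss}
Consider two spaces, indexed by $i=1,2$, with class angles $\theta_i$ and DE
score differences $\Delta_{\DE,i}$. Let $p_i$ be the projection of an example
onto the DE of space $i$. No independence between $p_1$ and $p_2$ is assumed.
In a space with $\theta=0$, every direction maximizes the DE ratio. There we
follow the explicit formula of~\cite[Appendix~A.2]{zou}, which selects a
direction with $(\bu_\DE^\top\bv)^2=\sigma^2/\kappa$.

Let $\bm C$ and $\bm D$ be the second moments of $\bm p=(p_1,p_2)^\top$ given
$\widetilde y=+1$ and $\widetilde y=-1$, respectively. REFINE compares the
spaces by maximizing
\[
R(\ba)=\frac{\ba^\top\bm C\ba}{\ba^\top\bm D\ba}
\]
over the unit vectors $\ba=(a_1,a_2)^\top$ with $\ba^\top\bm D\ba>0$.

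\begin{theorem}[Coefficients Rank the Spaces; {\cite[Theorem~3]{zou}}]
\label{thm:order}
If $\theta_1\neq\theta_2$, then $R$ attains its maximum and is not constant.
Whenever $R$ is not constant, every maximizer satisfies
\begin{equation}
|a_1|>|a_2|
\iff\Delta_{\DE,1}>\Delta_{\DE,2}
\iff\theta_1>\theta_2.
\label{eq:order}
\end{equation}
\end{theorem}

\begin{graybox}
\begin{remark}
If $R$ is constant, every direction is a maximizer and the coefficients are
undetermined. The statement in~\cite{zou} leaves this exclusion implicit.
\end{remark}
\end{graybox}

\section{Comparison with the Original Proof}
Table~\ref{tab:compare} lists the work in the two proofs of
Theorem~\ref{thm:main}. The original also produces the coordinates of
$\bu_\DE$. These are not part of the theorem, but~\cite{zou} uses them in its
bounds on recall and precision, which we do not revisit.

\begin{table}[h]
\centering
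\small
\caption{Steps in the two proofs of Theorem~\ref{thm:main}.}
\label{tab:compare}
\begin{tabular}{lp{0.42\linewidth}p{0.31\linewidth}}
\toprule
\textbf{Step} & \textbf{Appendices A.1--A.2 of~\cite{zou}} & \textbf{This paper}\\
\midrule
Setup & Two coordinate systems, three explicit $2\times2$ matrices
 & Lemma~\ref{lem:gap}\\
FINE & Maximize a trigonometric Rayleigh quotient, solve for the angle,
 substitute & The lemma with $(\alpha,\beta)=(1,\tau)$\\
DE & Expand the generalized eigenvector equations, eliminate the eigenvalue,
 choose a root, normalize, substitute & The lemma with $T/g=-1/\kappa$\\
Monotonicity & Three partial derivatives & Inspection of the formulas\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
This work gives a short proof that discriminative eigenvectors enlarge the
alignment-score difference. FINE and DE are leading eigenvectors within one
family of matrices, and their score differences are governed by the ratio of
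trace to spectral gap. The argument uses the equal, isotropic covariances of
the two classes. It would be interesting to find a comparable identity for
unequal covariances or for more than two classes.

\appendix
\section{Theoretical Analysis}
\label{app:theory}

\subsection{Proof of Lemma~\ref{lem:gap}}
\label{app:lemma}
\textit{Recall.} We have $s>0$ and $\alpha>\beta$, and $\bu$ is a unit
eigenvector of $\bm M=\alpha\bv\bv^\top+\beta\bw\bw^\top$ for its largest
eigenvalue $\mu>0$. The claim is that $g=2\mu-T$ is positive and
satisfies~\eqref{eq:gap}.

\begin{proof}
The matrix $\bm M$ maps into the plane $V=\operatorname{span}\{\bv,\bw\}$, so
$\bu=\bm M\bu/\mu$ lies in $V$. In the basis $\bv,\bw$, the restriction of
$\bm M$ to $V$ is $\operatorname{diag}(\alpha,\beta)$ times the Gram matrix
of $\bv,\bw$. It therefore has trace $T$ and determinant $\alpha\beta s^2$.
Its eigenvalues are $\mu\geq T-\mu$, and their difference is $g$. Thus
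$g\geq0$ and
\[
g^2=T^2-4\alpha\beta s^2=(\alpha-\beta)^2s^2+T^2c^2>0.
\]
Complete $\bu$ to an orthonormal basis $\bu,\bu'$ of $V$. Then
$\bm M=\mu\bu\bu^\top+(T-\mu)\bu'\bu'^\top$ and
$\Delta(\bu)+\Delta(\bu')=\|\bv\|_2^2-\|\bw\|_2^2=0$. Evaluating with each of
the two expressions for $\bm M$ gives
\begin{equation}
(\alpha-\beta)s^2
=\bv^\top\bm M\bv-\bw^\top\bm M\bw
=\mu\,\Delta(\bu)+(T-\mu)\,\Delta(\bu')
=g\,\Delta(\bu).
\label{eq:twoways}
\end{equation}
This proves~\eqref{eq:gap}. Substituting
$(\alpha-\beta)s=\sqrt{g^2-T^2c^2}$ gives the last assertion.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}
\textit{Recall.} We must prove the two formulas in~\eqref{eq:main}, the
inequality between them, and the strictness and monotonicity claims.

\begin{proof}
If $\theta=0$, then $\bw=\pm\bv$, so $\Delta$ vanishes identically and both
formulas hold. We derive them now for $\theta>0$.

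\textbf{FINE.} By~\eqref{eq:AB}, $\bu_\FINE$ is a leading eigenvector of
$\bv\bv^\top+\tau\bw\bw^\top$, whose largest eigenvalue is at least $1$.
Lemma~\ref{lem:gap} with $(\alpha,\beta)=(1,\tau)$ gives
$g^2=(1-\tau)^2+4\tau c^2$ and $\Delta_\FINE=(1-\tau)s^2/g$, as required.

\textbf{DE.} Let $\lambda$ be the maximum of the ratio
in~\eqref{eq:directions}. We have $\lambda>1$, because
$\bv^\top(\bm A-\bm B)\bv=(1-\eta_+-\eta_-)s^2>0$. By~\eqref{eq:AB},
$\bm A-\lambda\bm B=\bm M-(\lambda-1)\sigma^2\bm I$, where
$\bm M=\alpha\bv\bv^\top+\beta\bw\bw^\top$ and
\begin{equation}
\alpha=(1-\eta_+)-\lambda\eta_-,
\qquad
\beta=\eta_+-\lambda(1-\eta_-).
\label{eq:ab}
\end{equation}
Since $\eta_\pm<1/2$, we have $\alpha>\beta$. The quadratic form of
$\bm A-\lambda\bm B$ is nonpositive and vanishes at $\bu_\DE$. Hence
$\bu_\DE$ is a leading eigenvector of $\bm M$, with eigenvalue
$\mu=(\lambda-1)\sigma^2>0$. Now
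\[
T=\alpha+\beta=1-\lambda,
\qquad
g=2\mu-T=(\lambda-1)\kappa.
\]
So $T/g=-1/\kappa$, and Lemma~\ref{lem:gap} gives
$\Delta_\DE=s\sqrt{1-c^2/\kappa^2}$.

\textbf{Comparison.} For every $\theta\in[0,\pi/2]$, since $\kappa>1$,
\[
\Delta_\FINE=\frac{s^2}{\sqrt{1+4c^2\tau/(1-\tau)^2}}
\;\leq\;s^2=s\sqrt{1-c^2}
\;\leq\;s\sqrt{1-c^2/\kappa^2}=\Delta_\DE.
\]
If $s,c>0$, the second inequality is strict. In that case the left end also
strictly decreases in $\tau$, because $\tau/(1-\tau)^2$ strictly increases,
while the right end does not involve $\tau$. Finally, as $\theta$ grows, $s$
strictly increases and $c$ decreases, so both ends strictly increase.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:order}}
\label{app:order}
\textit{Recall.} We must prove~\eqref{eq:order} for nonconstant $R$, and show
that $R$ is nonconstant and has a maximizer when $\theta_1\neq\theta_2$. The
second equivalence in~\eqref{eq:order} is part of Theorem~\ref{thm:main}.

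\begin{proof}
\textbf{One space.} Let $P=\sigma^2+(\bu_\DE^\top\bv)^2$ and
$Q=\sigma^2+(\bu_\DE^\top\bw)^2$ be the mean scores of the two true classes,
and put $S=P+Q-2\sigma^2$. For $\theta>0$, take $\bm M$ from the DE step of
Appendix~\ref{app:main}, and add the two quadratic forms that were subtracted
in~\eqref{eq:twoways}:
\[
T(1+c^2)=\bv^\top\bm M\bv+\bw^\top\bm M\bw
=\mu S+(T-\mu)(2-S)=T+g(S-1).
\]
Hence $S=1-c^2/\kappa$. This also holds at $\theta=0$, by the convention in
Section~\ref{sec:tss}. With $h=\sqrt{\kappa^2-1+s^2}$, we thus have
$P+Q=h^2/\kappa$ and $P-Q=\Delta_\DE=sh/\kappa$, that is,
\[
2\kappa P=h(h+s),
\qquad
2\kappa Q=h(h-s)=\frac{\kappa^2-1}{1+s/h}.
\]
Each of $s$, $h$ and $s/h$ strictly increases with $\theta$. So $P$ strictly
increases and $Q$ strictly decreases.

\textbf{Two spaces.} Let $\ba$ maximize $R$, and now write
$\lambda=R(\ba)\geq0$ and $\bm N=\bm C-\lambda\bm D$. Since
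$\bm D\neq\bm0$, the domain of $R$ is dense in the unit circle, so
$\bm N\preceq0$. Together with $\ba^\top\bm N\ba=0$, this gives
$\bm N\ba=\bm0$. Therefore
\begin{equation}
N_{11}a_1^2=-N_{12}a_1a_2=N_{22}a_2^2.
\label{eq:balance}
\end{equation}
Define $\alpha>\beta$ by~\eqref{eq:ab} with the present $\lambda$. Then
\[
\bm N=\alpha\,\mathbb E[\bm p\bm p^\top\mid y=+1]
+\beta\,\mathbb E[\bm p\bm p^\top\mid y=-1],
\qquad N_{ii}=\alpha P_i+\beta Q_i.
\]
As $N_{11}\leq0$, we have $\beta<0$. Also $\alpha\geq0$: otherwise
$\ba^\top\bm N\ba=0$ would force $\ba^\top\bm p=0$ almost surely in both true
classes, contradicting $\ba^\top\bm D\ba>0$.

If $\theta_1>\theta_2$, then $P_1>P_2$ and $Q_1<Q_2$, so
$N_{22}<N_{11}\leq0$. Since $\ba\neq\bm0$, \eqref{eq:balance} gives
$|a_1|>|a_2|$. The case $\theta_1<\theta_2$ is symmetric. If
$\theta_1=\theta_2$, then $N_{11}=N_{22}$, and \eqref{eq:balance} gives
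$|a_1|=|a_2|$ unless both entries vanish. If they do vanish, the semidefinite
matrix $\bm N$ is zero and $R$ is constant. This proves~\eqref{eq:order}.

\textbf{Existence.} Let $\theta_1\neq\theta_2$, and suppose that
$\bm b^\top\bm D\bm b=0$ for some $\bm b\neq\bm0$. Then $b_1p_1=-b_2p_2$
almost surely given $y=-1$. Both projections have conditional variance
$\sigma^2$, so $|b_1|=|b_2|$. It follows that $Q_1=Q_2$, a contradiction.
Hence $\bm D\succ0$ and $R$ attains its maximum. We showed above that no
maximizer has $|a_1|=|a_2|$, so $R$ is not constant.
\end{proof}

\end{document}
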